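# Second-Order Relations Between Planar k-Means Graphs and α-entropy at Moderate Training Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimal star graph that joins $n$ i.i.d. points with density $f$ on $[0,1]^2$ to $k$ freely chosen centers, with squared edge lengths as weights. Its centers form the empirically optimal vector quantizer, or $k$-means codebook. Let the training ratio $n/k$ tend to infinity. Assume either that $f$ is Hölder continuous of order $\beta\in(0,1]$ and $n\le k^{1+\beta/(2\beta+4)}$, or that $f$ is a block density and $n\le k^{3/2}$. We prove that the training distortion lies below, and the test distortion above, the Rényi entropy limit by the same amount,

$$(1+o(1))\,\frac{20}{39\pi}\,\mathrm{area}\{f>0\}\,\frac{\log(n/k)}{n},$$

where $o(1)$ tends to zero in $\mathcal L_1$-norm. The density need not be bounded away from zero. In this range the relative overfitting of planar $k$-means therefore exceeds the order $k/n$ by a logarithmic factor. The logarithm comes from long elastic waves that sampling noise excites in a hexagonal codebook, and the constant comes from the two elastic moduli of that codebook.

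**Keywords:** minimal graphs, Rényi entropy, adaptive vector quantization, $k$-means, exact convergence rates, hexagonal lattice, geometric rigidity.

## 1 Introduction

The normalized weight of many minimal graphs on a random sample converges to a function of the Rényi entropy

$$H_\alpha(f)=\frac1{1-\alpha}\log\int_{\{f>0\}} f^\alpha(x)\,dx .$$

Hero, Costa and Ma [1] asked how fast this convergence is for Hölder densities. They obtained upper and lower bounds that do not match. They also observed that empirical vector quantization is a geometric location problem, and proposed to study its asymptotics as those of a minimal graph. We take up that proposal in the plane and find the exact rate, with its constant.

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $[0,1]^2$. For a codebook $C\subset\mathbb R^2$ let $d_C(x)$ be the distance from $x$ to $C$. Its *training* and *test distortions* are

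$$D_n(C)=\frac1n\sum_{j=1}^n d_C(X_j)^2,\qquad D(C)=\int d_C^2\,f .$$

Let $\hat C$ be any measurable minimizer of $D_n$ among codebooks with at most $k$ points. Then $nD_n(\hat C)$ is the weight, with edge exponent 2, of the minimal union of $k$ stars spanning the sample. By the theorems of Zador and Fejes Tóth [2, 3, 4], the least value $D_k^*$ of $D$ is asymptotic to $Ge^{H_{1/2}(f)}/k$, where $G=5/(18\sqrt3)$.

Our main result, Theorem 1, gives the next term:

$$\left.\begin{matrix}D_n(\hat C)\\ D(\hat C)\end{matrix}\right\}=\frac5{18\sqrt3}\,\frac{e^{H_{1/2}(f)}}k\ \mp\ \Big(\frac{20}{39\pi}+o(1)\Big)\,e^{H_0(f)}\,\frac{\log(n/k)}n .$$

It holds in $\mathcal L_1$-norm as $n/k\to\infty$, provided that $n\le k^{1+\beta/(2\beta+4)}$ for a Hölder density of order $\beta\le1$, or $n\le k^{3/2}$ for a block density. Thus a second Rényi entropy, of order zero, governs the correction.

To our knowledge neither the order nor the constant of this correction was known, even for uniform $f$. For fixed $k$ and a nondegenerate optimum, the excess test distortion is of order $1/n$ [5, 6]. The constants there depend on the nondegeneracy, which deteriorates as $k$ grows. Worst-case rates over all distributions are of order $n^{-1/2}$ in $n$; see [7] and the recent preprint [8]. Graf and Luschgy [9] studied the first-order behavior of $D_n(\hat C)$ for growing $k$, and McGivney and Yukich [10] treated location problems as Euclidean functionals. The closest result on the correction is that of Kim and Bell [11]. Their large-codebook bound puts the mean training distortion below the optimum by a relative amount of at least about $k/n$.

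The proof draws on three earlier lines of work. A factor $\log n/n$ arises in planar random matching [12]. Its constant was predicted by linearization in [13] and established in [14, 15], and it too depends on the density only through the area of its support. The picture of an elastic lattice distorted by weak disorder is due to Larkin [16]. On the deterministic side, Caglioti, Golse and Iacobelli [17] computed the elastic expansion of the hexagonal quantizer, and Bourne, Peletier and Theil [18] proved stability results for a related energy. We use local lattice coordinates and geometric rigidity [19] as in Theil's work on crystallization [20].

The main difficulty is that $k$-means is not convex and has no given configuration about which to linearize. A codebook may adapt to the sample through defects, local shifts and local rotations. We show that together these gain nothing at the order $\log(n/k)/n$.

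Section 2 develops the deterministic geometry. Section 3 bounds from above what any codebook can gain from a homogeneous Poisson sample, and Section 4 gives a matching lower bound. Section 5 passes to block and Hölder densities. An analytic lemma is proved in the Appendix.

## 2 Minimal Star Graphs in the Plane

### 2.1 The Cost of One Codeword

**Lemma 1** *For a probability measure on $[0,1]^2$, let $V_j$ be the least distortion attainable with at most $j$ codewords. Then $V_j-V_{j+1}\le K_1/j^2$, where $K_1$ is an absolute constant.*

*Proof:* Suppose $V_j>V_{j+1}$. An optimal codebook for $V_{j+1}$ then has $j+1$ points $c$, each the centroid of a cell of mass $p_c>0$. Let $\delta_c$ be the distance from $c$ to the nearest other codeword. Reassigning the cell of $c$ to that codeword costs $p_c\delta_c^2$. The discs of radius $\delta_c/2$ about the codewords are disjoint, so $\sum\delta_c^2\le K_1$. By Cauchy–Schwarz, $(j+1)\min_c\sqrt{p_c}\,\delta_c\le\sqrt{K_1}$. □

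### 2.2 Excess Weight as Elastic Energy

Until the end of Section 4 we use units in which there is about one codeword per unit area. Let $\rho$ be large and put

$$\ell=\log\rho,\qquad Q=[0,R)^2\ \text{ with }R\asymp\rho,\qquad \Gamma=R^2\ell/\rho,\qquad \kappa=\frac{20}{39\pi}.$$

Note that $R=o(\Gamma)$. Fix $r_0\ge12$. The constants in $\lesssim$ and $O(\cdot)$, and the generic constant $K$, may depend on $r_0$ and on the constants in $R\asymp\rho$. For a codebook $C$ define

$$\Psi_C=\min(d_C^2,r_0^2),\qquad \mathcal E(C)=\int_Q\Psi_C+G\,\mathrm{card}(C\cap Q)-2GR^2 .$$

Call $C$ *well spread* if $d_C\le r_0$ everywhere and its points are at least $\epsilon_0=G/(4\pi r_0^3)$ apart. Call it *admissible* if it is also $R\mathbb Z^2$-periodic.

Let $\Lambda$ be the triangular lattice of density one and let $\Phi=d_\Lambda^2$. Its Voronoi cells are regular hexagons with second moment $G$. Its Delaunay triangles, which we call *lattice triangles*, are equilateral of area $1/2$. For a triangle $T$ with vertex set $\mathcal V$, and for a $2\times2$ matrix $A$, put

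$$W(T)=\int_T(d_{\mathcal V}^2-2G)+\frac G2,$$

$$q(A)=G\Big[(A_{11}+A_{22})^2+\tfrac3{10}\big((A_{11}-A_{22})^2+(A_{12}+A_{21})^2\big)\Big].$$

The next lemma is Fejes Tóth's argument with the remainders retained. Part (ii) agrees with [17, Thm. 1.2].

**Lemma 2** *(i) Let $C$ be admissible and fix a periodic Delaunay triangulation. Its triangles can be classed as regular or irregular so that, over one period,*

$$\sum_{T\text{ regular}}W(T)\le\mathcal E(C),\qquad \mathrm{card}\{T\text{ irregular}\}\lesssim\mathcal E(C).$$

*Up to a rigid motion, a regular triangle is within a small fixed tolerance of a lattice triangle, and $d_C=d_{\mathcal V}$ on it.*

*(ii) Suppose an affine map with gradient $I+A$ takes $T$ onto a rigid copy of a lattice triangle. Then, as $A\to0$,*

$$W(T)=|T|\,q(A)+O(|A|^3). \tag{1}$$

*Proof:* (i) Let a Delaunay edge $e$ have an endpoint $c$. Let its two triangles have circumradii $r,r'$, and angles $\alpha,\alpha'$ opposite to $e$. The point $c$ and the two circumcenters span a possibly degenerate triangle, which we call a wedge. Its angle at $c$ is $\varphi=\pi-\alpha-\alpha'\in[0,\pi)$. Each edge gives two congruent wedges, and the wedges at $c$ tile the Voronoi cell of $c$. Put

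$$y(\varphi)=\frac{3\sin\varphi}{2+\cos\varphi},\qquad p=\frac{rr'(2+\cos\varphi)}6 .$$

The wedge has area $yp$ and second moment $yp\,(r^2+r'^2+rr'\cos\varphi)/6$ about $c$. Since $y''=-6\sin\varphi\,(1-\cos\varphi)/(2+\cos\varphi)^3$, the function $y$ is strictly concave on $[0,\pi]$. Let $\bar y$ be its tangent at $\pi/3$, where $y=1/(6G)$. Then

$$\begin{aligned}w(r,r',\varphi)&:=\int_{\rm wedge}(|x-c|^2-2G)\,dx+G^2\bar y(\varphi)\\&=\frac{yp}6(r-r')^2+y\,(p-G)^2+G^2(\bar y-y)\ \ge 0 .\end{aligned} \tag{2}$$

If $C$ has $N$ points per period, Euler's formula gives $6N$ wedges, and their angles sum to $2\pi N$. The terms $G^2\bar y$ therefore sum to $GN$. Writing $w_e$ for the value (2) of the edge $e$, we obtain $\mathcal E(C)=2\sum_e w_e$.

If $w_e$ is small, (2) forces $\varphi$ to be near $\pi/3$, then $p$ near $G$, and then $r$ near $r'$. So $r$ and $r'$ are near the circumradius $r_*$ of a lattice triangle. Because $r\sin\alpha=r'\sin\alpha'$, both $\alpha$ and $\alpha'$ are near $\pi/3$.

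Call $T$ regular if its three edges have $w_e\le\eta$, where $\eta$ is a small absolute constant. At most $\mathcal E(C)/\eta$ triangles are irregular. When $\alpha$ and $\alpha'$ are acute, $e$ cuts each of its wedges into two right triangles, and

$$2w_e=w(r,r,\pi-2\alpha)+w(r',r',\pi-2\alpha').$$

A regular $T$ with angles $\alpha_i$ is tiled by six such right triangles. Hence $d_C=d_{\mathcal V}$ on $T$ and $W(T)=\sum_{i}w(r,r,\pi-2\alpha_i)$. All terms are nonnegative, so (i) follows.

(ii) The last formula for $W(T)$ holds for every acute triangle. Write $r^2=r_*^2(1+z)$ and $\pi-2\alpha_i=\pi/3+\delta_i$, so that $\sum\delta_i=0$. To first order $p-G=G(z-\sqrt3\,\delta_i/5)$. Also $y''/y=-4/25$ at $\pi/3$. Up to cubic terms, (2) gives

$$W(T)=\frac G6\Big[3z^2+\Big(\frac3{25}+\frac2{25}\Big)\sum\delta_i^2\Big].$$

To first order $z=-\operatorname{tr}A$. The strain $\mathrm{diag}(\epsilon,-\epsilon)$ turns the direction of angle $t$ by $-\epsilon\sin2t$. This gives $\sum\delta_i^2=18\epsilon^2$ to leading order, whatever the orientation of $T$. In general, therefore,

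$$\sum\delta_i^2=\tfrac92\big[(A_{11}-A_{22})^2+(A_{12}+A_{21})^2\big]+O(|A|^3).$$

Since $|T|=\frac12+O(|A|)$, this proves (1). □

### 2.3 Local Lattice Approximations

Quarter $Q$ repeatedly until the side lies in $[1,2)$. The squares so obtained are *dyadic*, and the smallest are the *unit squares* $U$. The parent of a dyadic square $B$ is $\hat B$. Fix dyadic side lengths

$$s_0\asymp\ell^{-8}\sqrt\rho,\qquad s_1\asymp\sqrt\rho,\qquad s_2\asymp\ell^3\sqrt\rho .$$

For a vector field $u$ on a square $B$ of side $s$, put $\|u\|_B^2=\|\nabla u\|_{L^2(B)}^2+s^{-2}\|u\|^2_{L^2(B)}$. If $B$ is dyadic, let $Pu$ be the field equal on each unit square to the average of $u$ there. A *pattern* is a function $\psi=\Phi\circ g$, where $g$ is an orientation-preserving rigid motion.

Fix an admissible $C$. Let $\mu_{\rm el}$ spread the mass $W(T)$ uniformly over each regular triangle $T$. Let $\mu$ be the sum of $\mu_{\rm el}$, the measure $\rho^{-1}dx$, and a unit mass at the centroid of each irregular triangle. By Lemma 2,

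$$\mu_{\rm el}(Q)\le\mathcal E(C),\qquad \mu(Q)\lesssim\mathcal E(C)+R^2/\rho. \tag{3}$$

Let $B^+$ and $B^*$ be the squares obtained by moving the sides of $B$ outward by $2r_0$ and $5r_0$. Within one dyadic generation the squares $B^*$ have bounded overlap. Call $B$ *sound* if every triangle meeting $B^+$ is regular. If $B$ is not sound, then $\mu(B^*)\ge1$.

**Lemma 3** *Let $B$ be a sound square of side $s\ge1$. There are a pattern $\psi$ and a continuous field $u$ such that $\mathrm{id}+u$ maps each triangle meeting $B$ affinely onto a triangle of the lattice of $\psi$, and*

$$\sum_{T\cap B\ne\emptyset}\big|\nabla u|_T\big|^2+s^{-2}\|u\|_{L^2(B)}^2\lesssim\mu(B^*). \tag{4}$$

*Proof:* Map one triangle affinely onto a lattice triangle, preserving orientation, and continue this map across edges inside $B^+$. Each vertex in $B^+$ lies in exactly six triangles, because their angles are near $\pi/3$. So the continuation closes up around each vertex. As $B^+$ is simply connected and each $T\cap B^+$ is convex, we obtain a continuous map $\theta$ on $B^+$ that is affine on each triangle.

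The form $q$ is positive definite on symmetric matrices. By (1) and polar decomposition, $\mathrm{dist}(\nabla\theta|_T,SO(2))^2\asymp W(T)$. The rigidity theorem [19, Thm. 3.1] states that, for every $H^1$ map $\theta$ on a square, some rotation $O$ satisfies

$$\|\nabla\theta-O\|_{L^2}\le K\|\mathrm{dist}(\nabla\theta,SO(2))\|_{L^2},$$

with $K$ absolute. Apply it on $B^+$, and let $g$ be the rigid motion with gradient $O$ and the same mean as $\theta$. Put $\psi=\Phi\circ g$ and $u=g^{-1}\circ\theta-\mathrm{id}$. Triangles meeting $B$ lie in $B^+$ and have area near $1/2$. With Poincaré's inequality this gives (4). □

We call such a pair $(\psi,u)$ a *chart*. Since $\mu(B^*)\ge s^2/\rho$, charts can be adjusted. If $\psi$ is rotated by $O(\rho^{-1/2})$ about the center of $B$ and translated by $O(s\rho^{-1/2})$, the corresponding $u$ still satisfies (4).

On each triangle meeting $B$ we have $|d_C^2(x)-\psi(x+u(x))|\lesssim\sqrt{W(T)}$. Patterns are uniformly Lipschitz, so every chart on a dyadic square satisfies

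$$\|d_C^2-\psi\|_{L^2(B)}\lesssim s\sqrt{\mu(B^*)}, \tag{5}$$

$$\sum_{U\subset B}\|d_C^2-\psi(\cdot+Pu)\|^2_{L^\infty(U)}\lesssim\mu(B^*). \tag{6}$$

For a unit square, (5) also holds in the supremum norm. When $\mu(B^*)$ is small, (1) and (4) give

$$\int_Bq(\nabla u)\le\mu_{\rm el}(B)+O\big(\mu(B^*)^{3/2}\big). \tag{7}$$

Define the *orientation* of $\Phi\circ g$ as $e^{6it}$, where $t$ is the rotation angle of $g$. A small number of defects cannot change the orientation much.

**Lemma 4** *Let $B_2$ be a square of side $s_2$ with $\mu(B_2^*)\lesssim\ell^{13}$. Let $B,B'\subset B_2$ be sound squares of side at least $s_0$. For large $\rho$, the orientations of their charts differ by at most $\ell^{54}\rho^{-1/2}$.*

*Proof:* Assign to a regular triangle the number $e^{6it}$, where $t$ is the angle of the rotation nearest to $\nabla\theta|_T$. This does not depend on the choice of $\theta$. By (4), on a sound square in $B_2$ this function is within $O(\ell^{13/2})$, in $L^2$, of the orientation of the chart. Put $b=s_0\ell^{-14}$. Two sound squares in $B_2$ that overlap in area at least $b^2/2$ then have orientations within $O(\ell^{13/2}/b)$.

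There are $\lfloor\ell^{14}\rfloor$ disjoint horizontal strips of width $b$ that cross $B_2$ and pass through $B$. Only $O(\ell^{13})$ of them contain an unsound square of side $b$. Choose one that does not, and likewise a vertical strip through $B'$. These two strips carry a chain of $O(s_2/b)$ overlapping sound squares of side $b$ from $B$ to $B'$. The total change of orientation is $O(s_2\ell^{13/2}/b^2)=O(\ell^{53.5}\rho^{-1/2})$. □

## 3 Convergence Rate Upper Bound for a Poisson Sample

Let $\Pi$ be a Poisson process of intensity $\rho$ on $Q$. Put

$$\xi(h)=\rho^{-1}\sum_{x\in\Pi}h(x)-\int_Qh,\qquad \zeta(h)=\sqrt\rho\,\xi(h),$$

so that $E\zeta(h)^2=\|h\|_2^2$. *With high probability* means with probability $1-O(\rho^{-10})$.

### 3.1 Concentration Bounds

We use an inequality of Reynaud-Bouret [21, Cor. 2]. Let $Y=\sup|\zeta(h)|$ over a countable class of functions with $\|h\|_2\le\sigma$ and $\|h\|_\infty\le b$. Then for all $\epsilon,x>0$,

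$$\Pr\Big(Y>(1+\epsilon)EY+\sigma\sqrt{12x}+\big(\tfrac54+\tfrac{32}\epsilon\big)\frac{bx}{\sqrt\rho}\Big)\le e^{-x}. \tag{8}$$

The suprema to which we apply (8) reduce to countable ones. For a single function and $x\ge1$, with probability at least $1-e^{-x}$,

$$|\zeta(h)|\lesssim\sqrt x\,\|h\|_2+x\|h\|_\infty/\sqrt\rho. \tag{9}$$

For a pattern $\psi$ and $a\in\mathbb R^2$, write $h_a(x)=\psi(x+a)-\psi(x)-\nabla\psi(x)\cdot a$.

**Lemma 5** *Let $\mathcal M$ be a deterministic set of $\rho^{O(1)}$ patterns. With high probability the following hold for all unit squares $U$ and all dyadic squares $B$, where $s$ is the side of $B$.*

*(a) $|\xi(h1_U)|\lesssim\rho^{-1/5}(\|h\|_\infty+\mathrm{Lip}\,h)$ for all Lipschitz $h$. Also $|\zeta(\Phi)|\lesssim R\sqrt\ell$.*

*(b) $|\zeta(h1_U)|\lesssim\eta_U\|h\|_{L^\infty(U)}$ whenever $h=d_C^2-d_{C'}^2$ with $C,C'$ well spread. The numbers $\eta_U$ satisfy $\max\eta_U\lesssim\sqrt\ell$ and $\sum\eta_U^2\lesssim R^2$.*

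*(c) $|\zeta((\psi-\psi')1_B)|\lesssim\sqrt\ell\,(\|\psi-\psi'\|_{L^2(B)}+\rho^{-1/2})$ for all patterns $\psi,\psi'$.*

*(d) $|\zeta((h_a-h_{a'})1_B)|\lesssim\ell^{-1}s|a-a'|+\rho^{-2}$ for all $\psi\in\mathcal M$ and $|a|,|a'|\le\ell^{-3}$.*

*Proof:* (a) Divide each $U$ into squares of side $\asymp\rho^{-1/4}$. By (9), all their counts have relative error $O(\rho^{-1/4}\sqrt\ell)$ with high probability. This gives the first bound. The second is (9).

(b) On $U$, the function $h$ is affine on each of $O(1)$ pieces, each cut out by $O(1)$ half-planes. Integrating over level sets gives the inequality with $\eta_U=\sup_V|\zeta(1_{V\cap U})|$, where $V$ ranges over intersections of a bounded number of open or closed half-planes. These sets form a Vapnik–Chervonenkis class. For such a class, the expected largest deviation of the counts of $N$ i.i.d. points is $O(\sqrt N)$ [22, Secs. 2.6, 2.14]. Conditioning on the number of points in $U$ gives $E\eta_U\lesssim1$.

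By (8), $\max\eta_U\lesssim\sqrt\ell$ with high probability, and each moment of $\eta_U$ is bounded. The $\eta_U$ are independent, so Markov's inequality for the tenth central moment bounds $\sum\eta_U^2$.

(c) On the event in (a), $|\zeta(h)|\lesssim\rho^{5/2}\|h\|_\infty$ for all $h$. It therefore suffices to treat a $\rho^{-5}$-net of patterns in $L^\infty(Q)$. Such a net has polynomial size, so we may use (9) with $x\asymp\ell$. The function $h=\psi-\psi'$ is bounded and Lipschitz, so $\|h\|_\infty^2\lesssim\|h\|_2$ on $B$. The second term in (9) is thus $O(\sqrt\ell\,(\|h\|_2+\ell/\rho))$.

(d) We have $|h_a-h_{a'}|\lesssim|a-a'|$ everywhere. Outside the $\ell^{-3}$-neighborhood of the Voronoi edges of $\psi$ we have $h_a=|a|^2$. Hence $\|h_a-h_{a'}\|_{L^2(B)}\lesssim s\ell^{-3/2}|a-a'|$. Apply (9) with $x\asymp\ell$ on a $\rho^{-5}$-net of pairs $(a,a')$. □

### 3.2 Linear Response

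For a dyadic square $B$ and a pattern $\psi$, define the random linear functional

$$F_{B,\psi}(u)=\zeta(1_B\,\nabla\psi\cdot Pu).$$

It is the first-order effect of a displacement $u$ on the noise. The higher-order terms carry no logarithmic factor.

**Lemma 6** *Suppose the event of Lemma 5 holds. Let $\psi\in\mathcal M$, let $B$ be dyadic of side $s$, and let $u\in H^1(B)$. Suppose the average $u_{B'}$ of $u$ over each dyadic $B'\subseteq B$ has norm at most $\ell^{-3}$. Then*

$$\zeta\big((\psi(\cdot+Pu)-\psi)1_B\big)=F_{B,\psi}(u)+O\big(s\|u\|_B+s^2\rho^{-2}\big).$$

*Proof:* The error is the value of $\zeta$ at

$$h_{u_B}1_B+\sum_{B'\subsetneq B}(h_{u_{B'}}-h_{u_{\hat B'}})1_{B'}.$$

Here $h_0=0$ and $|u_B|\le\|u\|_B$. Poincaré's inequality gives $|u_{B'}-u_{\hat B'}|\lesssim\|\nabla u\|_{L^2(\hat B')}$. By Lemma 5(d) and Cauchy–Schwarz, each of the $O(\ell)$ generations contributes $O(\ell^{-1}s\|u\|_B)$, plus $O(\rho^{-2})$ per square. □

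The next lemma identifies the constant. It is proved in the Appendix.

**Lemma 7** *(i) For every $u\in H^1(B)$,*

$$EF_{B,\psi}(u)^2=2G\|u\|^2_{L^2(B)}+O\big(\|u\|_{L^2(B)}\|u\|_B\big).$$

*(ii) Let $\lambda_j$ be the eigenvalues of the form $\int q(\nabla u)$ on $H^1([0,1]^2;\mathbb R^2)$. As $\lambda\to\infty$,*

$$\mathrm{card}\{j:\lambda_j\le\lambda\}\le(2\kappa/G+o(1))\lambda .$$

**Lemma 8** *Fix $\epsilon\in(0,1)$. Let $B$ be dyadic of side $s_0$ and let $\psi$ be a pattern. For $\rho\ge\rho(\epsilon)$, with probability at least $1-e^{-\sqrt\ell}$, every $u\in H^1(B)$ satisfies*

$$|F_{B,\psi}(u)|\le2(1+2\epsilon)\sqrt{\kappa\ell}\;s_0\Big(\int_Bq(\nabla u)+\epsilon s_0^{-2}\|u\|_{L^2(B)}^2\Big)^{1/2}. \tag{10}$$

*Proof:* Let $Y$ be the norm of $F_{B,\psi}$ with respect to the Hilbert norm on the right of (10). Let $e_j$ be an $L^2(B)$-orthonormal eigenbasis of $\int_Bq(\nabla u)$, with eigenvalues $\lambda_j/s_0^2$. Put $v_j=EF_{B,\psi}(e_j)^2$. Then

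$$EY^2=s_0^2\sum_j\frac{v_j}{\lambda_j+\epsilon}.$$

We have $\sum v_j\lesssim\sum\|Pe_j\|_2^2=\operatorname{rank}P\lesssim s_0^2$. So the terms with $\lambda_j>s_0^2$ add $O(1)$ to the sum. For the other terms, Korn's inequality and Lemma 7(i) give $v_j=2G+O(\sqrt{1+\lambda_j}/s_0)$. By Lemma 7(ii) and partial summation,

$$EY^2\le(4\kappa+o(1))\,s_0^2\log s_0^2=(4\kappa+o(1))\,s_0^2\,\ell .$$

On the unit ball of the Hilbert norm, both the $L^2$ norm and the supremum norm of $\nabla\psi\cdot Pu$ are $O(s_0/\sqrt\epsilon)$. Apply (8) with $x=\sqrt\ell$. □

### 3.3 A Bound for All Codebooks

**Proposition 1** *Every finite codebook satisfies $\mathcal E(C)\ge-KR$. For each fixed $t>0$, as $\rho\to\infty$,*

$$E\sup_C\Big(t|\xi(\Psi_C)|-\mathcal E(C)-t^2\kappa\Gamma\Big)_+=o(\Gamma),$$

*where the supremum is over all finite codebooks.*

*Proof:*

*Step 1: reduction to admissible codebooks.* Replace $C$ by the periodic extension of $C\cap Q$. On $Q$ this alters $\Psi_C$ only within $r_0$ of the boundary. So $\mathcal E$ changes by $O(R)$, and $\xi(\Psi_C)$ changes by at most a random amount, independent of $C$, with mean $O(R)$.

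Now repeat the following periodic moves while either is possible: add a point where $d_C>r_0$, or delete a point closer than $\epsilon_0$ to another. An addition lowers $\int_Q\Psi_C$ by at least $3\pi$. A deletion raises it by at most $2\pi r_0^3\epsilon_0=G/2$. Each move therefore lowers $\mathcal E$ by at least $G/2$, and the process ends at an admissible codebook. There $\mathcal E\ge0$ by Lemma 2, which proves the first assertion.

On the event of Lemma 5, a move changes $\xi(\Psi_C)$ by $O(\rho^{-1/5})$, so it increases $t|\xi(\Psi_C)|-\mathcal E(C)$. Events of probability $O(\rho^{-10})$ are negligible, because $\sup_C|\xi(\Psi_C)|$ has second moment $O(R^4)$. It thus suffices to show, for each fixed $\epsilon\in(0,1)$, that with high probability all admissible $C$ satisfy

$$t|\xi(d_C^2)|\le\mathcal E(C)+\big(t^2\kappa(1+K\epsilon)+o(1)\big)\Gamma. \tag{11}$$

*Step 2: a crude bound.* Let $M=\mu(Q)$. For a dyadic square $B$, put $\psi_B=\Phi$ if $B$ is unsound or has side at least $s_1$. In these cases $\mu(B^*)\gtrsim1$, so (5) holds trivially. Otherwise let $\psi_B$ be the pattern of a chart on $B$. Write

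$$(d_C^2-\psi_B)1_B=\sum_{B'\subsetneq B}(\psi_{B'}-\psi_{\hat B'})1_{B'}+\sum_{U\subseteq B}(d_C^2-\psi_U)1_U .$$

If $B'$ has side $s'$, then (5) gives

$$\|\psi_{B'}-\psi_{\hat B'}\|_{L^2(B')}\lesssim s'\sqrt{\mu\big((\hat B')^*\big)}. \tag{12}$$

Apply Lemma 5(b),(c), and Cauchy–Schwarz in each of the $O(\ell)$ generations. We obtain

$$|\zeta((d_C^2-\psi_B)1_B)|\lesssim\ell^{3/2}s\sqrt{\mu(B^*)}. \tag{13}$$

If $M>\ell^4R^2/\rho$, then (13) with $B=Q$, Lemma 5(a) and (3) give $|\xi(d_C^2)|\lesssim\ell^{-1/2}M\lesssim\ell^{-1/2}\mathcal E(C)$. This implies (11). From now on assume $M\le\ell^4R^2/\rho$.

Call a family of dyadic squares of one size *sparse* if it covers a fraction $O(\ell^{-3})$ of $Q$. By Cauchy–Schwarz, the right side of (13) sums to $O(R\sqrt M)$ over a sparse family. Call $B$ *heavy* if $\mu(B^*)>\ell^7s^2/\rho$. The heavy squares of any one size form a sparse family.

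*Step 3: an event that does not depend on $C$.* Let $\Omega$ consist of $\lceil\rho\rceil$ equally spaced points of the unit circle. For $\omega\in\Omega$ and each dyadic $B$ with side in $[s_0,s_1]$, choose a deterministic set $\mathcal M(B,\omega)$ of $\ell^{O(1)}$ patterns, containing $\Phi$, with the following property. Every pattern with orientation within $\ell^{55}\rho^{-1/2}$ of $\omega$ becomes a member after a rotation of at most $\rho^{-1/2}$ about the center of $B$ and a translation of at most $s_0\rho^{-1/2}$. It is enough to use $O(\ell^{55})$ orientations and $O(\ell^{16})$ translates of each. We use Lemma 5 with $\mathcal M$ the union of these sets.

Call a dyadic square $B_1$ of side $s_1$ *$\omega$-quiet* if both of the following hold.

1. For all dyadic $B\subsetneq B_1$ of side at least $s_0$, all $\psi\in\mathcal M(B,\omega)$ and all $\psi'\in\mathcal M(\hat B,\omega)$,
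$$|\zeta((\psi-\psi')1_B)|\le K\ell^{1/4}\big(\|\psi-\psi'\|_{L^2(B)}+1\big).$$
2. The bound (10) holds for all dyadic $B\subset B_1$ of side $s_0$ and all $\psi\in\mathcal M(B,\omega)$.

By (9) with $x=\sqrt\ell$ and Lemma 8, $B_1$ fails to be $\omega$-quiet with probability $p_0\le\ell^{O(1)}e^{-\sqrt\ell}$. For fixed $\omega$, distinct squares fail independently. A dyadic square of side $s_2$ contains $\asymp\ell^6$ squares of side $s_1$. The probability that at least $\ell^3$ of them fail is at most $(K\ell^6p_0)^{\ell^3}\le e^{-\ell^3}$. With high probability, therefore, fewer than $\ell^3$ fail, in every dyadic square of side $s_2$ and for every $\omega\in\Omega$.

*Step 4: the sharp bound.* Consider a dyadic square of side $s_2$ that is not heavy. By Lemma 4, some $\omega\in\Omega$ is within $\ell^{55}\rho^{-1/2}$ of the orientations of all its sound dyadic subsquares with side in $[s_0,s_1)$. Adjust their charts, as described after Lemma 3, so that $\psi_B\in\mathcal M(B,\omega)$.

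Discard the squares of side $s_1$ that lie in a heavy square of side $s_2$, or that are not quiet for the chosen $\omega$. They form a sparse family, so they contribute $O(R\sqrt M)$ to $\zeta(d_C^2-\Phi)$. On each remaining square $B_1$ write

$$(d_C^2-\Phi)1_{B_1}=\sum_{B\subsetneq B_1,\ \text{side}\ge s_0}(\psi_B-\psi_{\hat B})1_B+\sum_{B\subset B_1,\ \text{side}=s_0}(d_C^2-\psi_B)1_B .$$

The first sum has $O(\log\ell)$ generations. By quietness and (12), its total contribution over all remaining $B_1$ is $O(\ell^{1/4}\log\ell\cdot R\sqrt M)$. In the second sum, the heavy squares contribute $O(R\sqrt M)$.

Every other square $B$ of side $s_0$ has $\mu(B^*)\lesssim\ell^{-9}$. It is therefore sound, with a chart $(\psi_B,u)$. Poincaré's inequality, summed over generations, bounds the dyadic averages of $u$ by $O(\ell\|u\|_B)=O(\ell^{-7/2})$. So Lemma 6 applies. Together with (6) and Lemma 5(b), it lets us replace $\zeta((d_C^2-\psi_B)1_B)$ by $F_{B,\psi_B}(u)$ on all these squares, at a total cost $O(R\sqrt M)$. By (10), (7) and (4),

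$$|F_{B,\psi_B}(u)|\le2(1+2\epsilon)\sqrt{\kappa\ell}\;s_0\sqrt{\mu_{\rm el}(B)+K\epsilon\mu(B^*)} .$$

Sum by Cauchy–Schwarz, add $|\zeta(\Phi)|$, and divide by $\sqrt\rho$. Using (3),

$$\begin{aligned}|\xi(d_C^2)|&\le2(1+2\epsilon)\sqrt{\kappa\Gamma\,(\mathcal E(C)+K\epsilon M)}+o\big(\sqrt{\Gamma M}\big)\\&\le2(1+K\epsilon)\sqrt{\kappa\Gamma\,\mathcal E(C)}+o(\Gamma).\end{aligned}$$

The inequality $2\sqrt{ab}\le a+b$ now gives (11). □

## 4 Convergence Rate Lower Bound for a Poisson Sample

The gain permitted by Proposition 1 is attained by letting a single lattice respond elastically to the sample.

**Proposition 2** *There is a codebook $C$, depending on $\Pi$, which always has at most $R^2+KR$ points and satisfies $d_C\le1$ on $Q$, and for which*

$$E\,\rho^{-1}\sum_{x\in\Pi}d_C(x)^2\le GR^2-(\kappa-o(1))\Gamma .$$

*Proof:* For vectors $b$ and $p$,

$$q(b\otimes p)=G\big[(b\cdot p)^2+\tfrac3{10}|b|^2|p|^2\big]. \tag{14}$$

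The nonconstant periodic eigenfields of $\int_Qq(\nabla u)$ are thus $\sqrt2R^{-1}b\cos(p\cdot x)$ and $\sqrt2R^{-1}b\sin(p\cdot x)$. Here $p\in(2\pi/R)\mathbb Z^2$ is taken up to sign, and $b$ is a unit vector parallel or perpendicular to $p$. The respective eigenvalues are $\frac{13}{10}G|p|^2$ and $\frac3{10}G|p|^2$.

Let $e_j$, with eigenvalues $\nu_j$, be the eigenfields with $\ell^5\rho^{-1/2}\le|p|\le\ell^{-2}$. With $F=F_{Q,\Phi}$, put

$$v=-\frac1{2\sqrt\rho}\sum_j\frac{F(e_j)}{\nu_j}e_j,\qquad J=\frac1{4\rho}\sum_j\frac{F(e_j)^2}{\nu_j}.$$

Then $\int_Qq(\nabla v)=J$, $\ \rho^{-1/2}F(v)=-2J$ and $\|v\|_Q^2\lesssim J$. By Lemma 7(i),

$$EJ\sim\frac{2G}{4\rho}\cdot\frac1G\Big(\frac{10}{13}+\frac{10}3\Big)\frac{R^2\ell}{4\pi}=\kappa\Gamma .$$

Also $EJ^2\lesssim\Gamma^2$, since $EF(e_j)^4\lesssim1$.

Each component of $\nabla^iv(x)$ has the form $\rho^{-1/2}F(w)$, with $w$ deterministic and $\|w\|_2^2\lesssim R^{-2}\sum_p|p|^{2i-4}$. For $i=0,1,2$ this is $O(\rho\ell^{-10})$, $O(\ell)$ and $O(\ell^{-4})$. Moreover $\|Pw\|_\infty\le\|w\|_2$. Apply (9) on a polynomially fine grid of points $x$. With high probability,

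$$\|v\|_\infty\le\ell^{-4},\qquad\|\nabla v\|_\infty\lesssim\ell\rho^{-1/2},\qquad\|\nabla^2v\|_\infty\le\rho^{-1/2}. \tag{15}$$

If (15) and the event of Lemma 5 with $\mathcal M=\{\Phi\}$ both hold, take $C=(\mathrm{id}+v)^{-1}\Lambda$. The perturbed lattice triangles are acute, so they form the Delaunay triangulation of $C$. They are mapped back to lattice triangles by $\mathrm{id}+u$, where $u$ is the piecewise affine interpolant of $v$. By (15), $|u-v|+|\nabla u-\nabla v|\lesssim\rho^{-1/2}$.

There are $2R^2+O(R)$ triangles meeting $Q$, with total area $R^2+O(R)$. Sum (1) over them and use $R^2/\rho\asymp R$. This gives

$$\int_Qd_C^2\le GR^2+J+O(\sqrt{RJ}+R).$$

Further, $\|d_C^2-\Phi(\cdot+Pv)\|_{L^\infty(U)}\lesssim\|\nabla v\|_{L^2(U)}+\rho^{-1/2}$. Lemmas 5(b) and 6 therefore give

$$\xi(d_C^2)=\xi(\Phi)-2J+O(\sqrt{RJ}+R).$$

On the exceptional event take $C=\Lambda$. Both displays then hold with $J$ replaced by $0$. Add them and take expectations. We have $E\xi(\Phi)=0$ and $E\sqrt{RJ}=o(\Gamma)$, and the exceptional event contributes $o(\Gamma)$ to $EJ$. This gives the stated bound.

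The covering radius of $\Lambda$ is less than $0.7$, so $d_C\le1$ in both cases. We may therefore keep only the points within distance one of $Q$. □

## 5 Exact Convergence Rates for Block and Hölder Densities

As in [1], a *block density* is constant on each cell of a fixed uniform partition of $[0,1]^2$ into squares. For $0<\beta\le1$, the class $\Sigma_2(\beta,L)$ consists of the functions with $|f(x)-f(x')|\le L|x-x'|^\beta$ on $[0,1]^2$.

**Theorem 1** *Let $f$ be a fixed density on $[0,1]^2$. Let $k\to\infty$ and $\rho=n/k\to\infty$. Assume either*

*(a) $f$ is a block density and $\rho^2\le k$; or*

*(b) $f\in\Sigma_2(\beta,L)$ with $0<\beta\le1$, and $\rho^{2+4/\beta}\le k$.*

*Put*

$$Z=\frac5{18\sqrt3}\,\frac{e^{H_{1/2}(f)}}k,\qquad \gamma=e^{H_0(f)}\,\frac{\log\rho}n .$$

*Then $D_k^*=Z+o(\gamma)$ and, in $\mathcal L_1$-norm,*

$$\frac{D_n(\hat C)-Z}\gamma\to-\frac{20}{39\pi},\qquad \frac{D(\hat C)-Z}\gamma\to\frac{20}{39\pi}.$$

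*Proof:* Constants may now depend on $f$. We write $o_1(\gamma)$ for a random variable whose absolute value has mean $o(\gamma)$. Put $I=\int\sqrt f\le1$, $S=\{f>0\}$ and $\ell=\log\rho$. Then $Z=GI^2/k$ and $\gamma=|S|\ell/n$.

*Step 1: partition and rescaling.* Divide $[0,1]^2$ into $m^2$ equal cells. In case (a) use the partition of $f$, and in case (b) take $m=\lceil\rho^{2/\beta}\rceil$. Let $\bar f$ be the cellwise average of $f$. In both cases, for some $c>0$,

$$\|f-\bar f\|_\infty\lesssim\rho^{-2},\qquad m\rho\lesssim\sqrt k,\qquad k/(\rho m^2)\gtrsim k^c . \tag{16}$$

Put $\tau=\sqrt\ell/\rho^2$ and $\lambda(x)=k\sqrt{\max(\bar f(x),\tau)}/I$. Call a cell *active* if $\bar f\ge\tau$ on it. For large $\rho$, active cells satisfy $\bar f/2\le f\le2\bar f$, and the other cells satisfy $f\le2\tau$.

On an active cell the local training ratio is $n\bar f/\lambda=\rho I\sqrt{\bar f}\gtrsim\ell^{1/4}$, which tends to infinity uniformly. By (16), the cell magnified by $\sqrt\lambda$ has side at least a constant times this ratio. We can therefore subdivide the active cells into squares $Q_i$, on which $\bar f=f_i$ and $\lambda=\lambda_i$, such that

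$$R_i:=\sqrt{\lambda_i|Q_i|}\ \asymp\ \rho_i:=nf_i/\lambda_i .$$

Let $\Gamma_i=R_i^2\log\rho_i/\rho_i$ and $c_k=I^2/k^2=f_i/\lambda_i^2$. Then $c_kR_i^2/\rho_i=|Q_i|/n$, and

$$\sum R_i^2=k\big(1+O(\sqrt\tau)\big),\qquad c_k\sum R_i=O(1/n),\qquad c_k\sum\Gamma_i\sim\gamma . \tag{17}$$

The last relation follows by bounded convergence. Indeed, active cells lie in $S$, and each point of $S$ is eventually active, with $\log\rho_i/\ell\to1$. Note also that $\sqrt\tau/k=\ell^{1/4}/n=o(\gamma)$.

*Step 2: Poisson coupling.* Take i.i.d. points $X_j'$ with density $\bar f$, maximally coupled to $X_j$ for $j\le n$. Let $N$ be an independent Poisson variable of mean $n$. With suprema over all $h$ such that $|h|\le K/\lambda$,

$$E\sup_h\Big|\frac1n\sum_{j\le n}h(X_j)-\frac1n\sum_{j\le N}h(X'_j)\Big|\lesssim\int\frac{|f-\bar f|}\lambda+\frac1{\sqrt n}\int\frac{\bar f}\lambda\lesssim\frac1n . \tag{18}$$

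Here we used $\lambda\ge k/\rho$ and $n\le k^2$. Likewise $\sup_h|\int h(f-\bar f)|\lesssim1/n$. After magnification by $\sqrt{\lambda_i}$, the points $X'_j$, $j\le N$, in $Q_i$ form a Poisson process of intensity $\rho_i$ on a square of side $R_i$. Distortions in the magnified square are converted to the original units by the factor $c_k$.

*Step 3: an inequality for all codebooks.* Fix $r_0\ge12$ with $r_0^2\ge3K_1/I^2$. Define $\tilde D$ and $\tilde D_n$ like $D$ and $D_n$, but with loss $\min(d_C^2,r_0^2/\lambda)$ on active cells and zero elsewhere. Let $\mathcal E_i(C)$ be the excess weight of the magnified codebook in the magnified $Q_i$. If $C$ has at most $k$ points, (17) gives

$$\tilde D(C)\ge Z+c_k\sum_i\mathcal E_i(C)-o(\gamma).$$

The first part of Proposition 1 now gives $D_k^*\ge Z-o(\gamma)$. Sum its second part over $i$ and use (17) and (18). For each fixed $t>0$, simultaneously for all such $C$,

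$$t\,|\tilde D_n(C)-\tilde D(C)|\le\tilde D(C)-Z+t^2\kappa\gamma+o_1(\gamma). \tag{19}$$

*Step 4: a good codebook.* Use Proposition 2 in each $Q_i$. In each inactive cell use a square grid of mesh $\asymp\lambda^{-1/2}$. These grids have $O(k\sqrt\tau)$ points and expected distortion $O(\sqrt\tau/k)$ in total. By (17), the whole codebook has at most $k+O(k\sqrt\tau)$ points. By Lemma 1, reducing this number to $k$ costs $O(\sqrt\tau/k)=o(\gamma)$. With (17) and (18) we obtain

$$ED_n(\hat C)\le Z-\kappa\gamma+o(\gamma). \tag{20}$$

The same construction with unperturbed lattices gives $D_k^*\le Z+o(\gamma)$.

*Step 5: removing the truncation.* Let $\delta_j(x)$ be the distance from $x$ to its $j$-th nearest sample point. Suppose $r=d_{\hat C}(x)>3\delta_j(x)$. Adding $x$ to $\hat C$ then lowers the loss of $j$ sample points by at least $r^2/3$ each. By Lemma 1, therefore,

$$d_{\hat C}(x)^2\le\max\big\{9\delta_j(x)^2,\ 3K_1n/(jk^2)\big\}. \tag{21}$$

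On inactive cells take $j=1$. The squared nearest-neighbor distances of $n+1$ points in $[0,1]^2$ have bounded sum. By exchangeability, $E\int\delta_1^2f\lesssim1/n$. The inactive cells thus contribute $O(1/n+\tau n/k^2)=O(\sqrt\ell/n)$ to $ED(\hat C)$.

For $x\in Q_i$ take $j=\lceil\rho_i\rceil$. The second term in (21) is then at most $r_0^2/\lambda_i$. For $4\le z\le\sqrt{\lambda_i}/(2m)$, a quarter of the disc of radius $z/\sqrt{\lambda_i}$ about $x$ lies in the active cell of $x$. Its expected count is at least $\pi z^2\rho_i/8\ge2j$. Chernoff's bound gives $\Pr(\delta_j(x)>z/\sqrt{\lambda_i})\le e^{-c'z^2\rho_i}$ for some $c'>0$. Since $\delta_j\le\sqrt2$,

$$E\big(9\delta_j(x)^2-r_0^2/\lambda_i\big)_+\lesssim\frac1{\lambda_i\rho_i}+e^{-c'nf_i/(4m^2)} .$$

The first term equals $1/(nf_i)$. The second is $o(1/n)$ by (16), because $nf_i\ge k/\rho$. Integrating against $f$, we conclude that

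$$D(\hat C)-\tilde D(\hat C)=o_1(\gamma). \tag{22}$$

*Step 6: the two limits.* Put

$$X=\frac{\tilde D(\hat C)-Z}\gamma,\qquad Y=\frac{Z-\tilde D_n(\hat C)}\gamma,\qquad Y'=\frac{Z-D_n(\hat C)}\gamma\le Y .$$

By (19), $t(X+Y)\le X+t^2\kappa+o_1(1)$. Taking $t=1$ gives $Y'\le Y\le\kappa+o_1(1)$. By (20), $EY'\ge\kappa-o(1)$. Hence $Y$ and $Y'$ both tend to $\kappa$ in $\mathcal L_1$.

For general $t$ the inequality now reads $(t-1)X\le(t-1)t\kappa+o_1(1)$. Thus $X\le t\kappa+o_1(1)$ for every $t>1$, and $X\ge t\kappa-o_1(1)$ for every $t\in(0,1)$. So $X\to\kappa$ in $\mathcal L_1$, and (22) completes the proof. □

Taking logarithms gives the exact error of the corresponding entropy estimator.

**Corollary 1** *Under the assumptions of Theorem 1, let $\hat H=\log\big(kD_n(\hat C)/G\big)$. Then, in probability,*

$$\frac\rho{\log\rho}\big(\hat H-H_{1/2}(f)\big)\to-\frac{24\sqrt3}{13\pi}\,e^{H_0(f)-H_{1/2}(f)} .$$

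### 5.1 Discussion

1. Under the assumptions of Theorem 1, the gap between test and training distortion is asymptotic to $\frac{40}{39\pi}|S|\log(n/k)/n$. No correction proportional to $(k/n)D_n(\hat C)$ can match it. The average of the two distortions equals $D_k^*$ up to $o_1(\gamma)$.

2. The theorem allows $\rho$ to grow arbitrarily slowly. By a diagonal argument, it also covers the iterated limit in which $k\to\infty$ at a fixed training ratio, and the ratio then tends to infinity.

3. The constant is $\kappa=\frac1{8\pi}\big(\frac{10}{13}+\frac{10}3\big)$. The two terms come from compression waves and shear waves. Shear accounts for $13/16$ of the total.

4. We have $H_0\ge H_{1/2}$, with equality exactly when $f$ is uniform on its support. Such densities have the smallest asymptotic error in Corollary 1.

5. For fixed $k$ and a nondegenerate optimum there is no logarithm [5], so some upper restriction on $n$ is to be expected. Our restrictions make the boundary and block approximation errors negligible. We do not claim that they are the widest possible.

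## 6 Conclusion

We have found the second-order term in the convergence of the planar minimal star graph to its entropy limit, for block and Hölder densities and for the training ratios of Theorem 1. The same term, with the opposite sign, is the excess test distortion of the empirically optimal quantizer.

Several questions remain. Larger training ratios would require control of the boundary layers and defects of the optimal quantizer itself. Other edge exponents would require a replacement for identity (2). In dimension three and above, our method would first need a crystallization theorem for optimal quantizers.

## A Appendix

*Proof of Lemma 7:* (i) The left side equals $\int_B(\nabla\psi\cdot Pu)^2$. We have $\|Pu\|_2\le\|u\|_2$ and $\|Pu-u\|_2\lesssim\|\nabla u\|_2$. So replacing $Pu$ by $u$ costs $O(\|u\|_2\|\nabla u\|_2)$.

On the hexagon with center $c$ we have $\nabla\psi=2(x-c)$. By symmetry, $\nabla\psi\otimes\nabla\psi$ has mean $2G$ times the identity matrix. After this mean is subtracted, each entry is bounded, periodic and of mean zero. Solving Poisson's equation on the period torus expresses it as the divergence of a bounded continuous periodic field. Integration by parts now gives

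$$\Big|\int_B(\nabla\psi\cdot u)^2-2G\|u\|_2^2\Big|\lesssim\|u\|_2\|\nabla u\|_2+\int_{\partial B}|u|^2 .$$

By the trace inequality on a square of side $s$, the last integral is $O(\|u\|_2\|\nabla u\|_2+s^{-1}\|u\|_2^2)$. This proves (i).

(ii) This is the upper half of Weyl's law for the Lamé system, and we include a short proof. Since $q$ is positive definite on symmetric matrices, Korn's inequality on $[0,1]^2$ reads

$$\|\nabla u\|_2^2\lesssim\int q(\nabla u)+\|u\|_2^2 .$$

In particular the spectrum is discrete. For periodic fields, (14) shows that the number of eigenvalues up to $\lambda$ is asymptotic to

$$\frac\lambda{4\pi G}\Big(\frac{10}{13}+\frac{10}3\Big)=\frac{2\kappa}G\,\lambda .$$

Fix $\delta>0$. Choose smooth $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$, where $\chi_1$ vanishes near the boundary and $\chi_2$ is supported within $\delta$ of it. The map $u\mapsto(\chi_1u,\chi_2u)$ preserves the $L^2$ norm. Because $\sum\chi_i\nabla\chi_i=0$,

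$$\sum_i\int q(\nabla(\chi_iu))\le\int q(\nabla u)+K_\delta\|u\|_2^2 .$$

By the min–max principle, our count at $\lambda$ is at most the sum of two counts at $\lambda+K_\delta$. One is for periodic fields, and the other is for fields supported within $\delta$ of the boundary. Korn's inequality, together with Poincaré's inequality on squares of side a small multiple of $\lambda^{-1/2}$, bounds the second count by $(K\delta+o(1))\lambda$. Letting $\delta\to0$ proves (ii). □
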